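\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Pp}{\mathcal P}

\title{Generalized conditional gradient with an entropic solver:\\ a sharp threshold for partial linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of an entropy-regularized objective the generalized conditional gradient method can afford to linearize. If the linearized term carries less than half of the curvature, unit steps converge linearly at a dimension-free rate. If it may carry more than half, there are problems with $n$ variables on which every method that averages the solver's outputs keeps a constant error for $n-5$ calls. This is optimal up to logarithms. From the uniform point, with a linearized fraction $t>1/2$, the best nonincreasing step sizes need $n^{2-1/t+o(1)}$ calls. The lower bounds also hold for entropic optimal transport with an exact Sinkhorn solver.
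\end{abstract}

\section{Generalized conditional gradient}

Consider the composite problem
\begin{equation}\label{prob}
\min_{x\in\Pp}\ F(x)=f(x)+g(x),\qquad g(x)=\sum_j x_j\log x_j .
\end{equation}
Here $\Pp$ is a compact convex subset of the probability simplex $\Sigma_d$, and the set $\Pp_+$ of its positive vectors is nonempty. The function $f$ is convex and continuous on $\Pp$, and $C^1$ near $\Pp_+$. A weight on $g$ can be removed by dividing $F$ by it.

For $x\in\Pp_+$, put
\[
\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle,\qquad S(x)=\argmin_{y\in\Pp}\ \ell_x(y)+g(y).
\]
On the simplex, $S(x)$ is proportional to $e^{-\nabla f(x)}$. On a transport polytope it is computed by Sinkhorn's algorithm. The generalized conditional gradient method \cite{MF81,BLM09}, called CGS in \cite{RFC15}, is the iteration
\[
x^{k+1}=(1-\alpha_k)x^k+\alpha_kS(x^k),\qquad \alpha_k\in[0,1].
\]

Rakotomamonjy, Flamary and Courty \cite{RFC15} consider exact line search, the Armijo rule and $\alpha_k=2/(k+2)$. They give a certificate of optimality and the error bound $2C_F/(k+2)$, where $C_F$ is the curvature constant of $F$. They view the method as intermediate between an exact solve, which linearizes nothing, and the conditional gradient method, which linearizes everything. Their first application, regularized optimal transport, has the form (\ref{prob}). There $C_F$ is infinite.

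We ask what can replace their bound when we know only how much has been linearized. With $D(y,x)=\sum_jy_j\log(y_j/x_j)$, assume that
\begin{equation}\label{H}
0\le f(y)-\ell_x(y)\le\theta D(y,x)\qquad(y\in\Pp,\ x\in\Pp_+).
\end{equation}
This is smoothness relative to the entropy \cite{BBT17,LFN18}. It says that $f$ accounts for at most a fraction $t=\theta/(1+\theta)$ of the Bregman divergence of $F$. Our main lower bound applies to the following class of methods.

\begin{definition}
An \emph{averaging method} produces points such that
\[
x^{k+1}\in\operatorname{conv}\{x^0,S(x^0),\dots,S(x^k)\}.
\]
The weights may be random and may depend on complete knowledge of $f$.
\end{definition}

The class contains CGS with any step rule, as well as its away-step, pairwise and fully corrective variants. The table gives the worst-case number of solver calls on $\Sigma_n$, for fixed $\theta$ and a fixed, sufficiently small accuracy. A warm start is one at which the quantities $G$ and $\Delta$ of Section~\ref{sec:inter} are at most $1$ and $\max_j\log(1/x_j^0)$ is polynomial in $n$.

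\begin{center}
\begin{tabular}{lllll}
Regime & Start & Method & Calls & Theorem\\ \hline
$\theta<1$ & warm & unit steps & $O(1)$ & \ref{below}\\
$\theta<1$ & uniform & unit steps & $O(\log\log n)$ & \ref{below}\\
$\theta>1$ & warm & best averaging method & $\widetilde\Theta(n)$ & \ref{main}, \ref{match}\\
$\theta>1$ & uniform & the three rules of \cite{RFC15} & $\ge n-4$ & \ref{main}\\
$\theta>1$ & uniform, error $\le1$ & best nonincreasing steps & $n^{1-1/\theta+o(1)}$ & \ref{unif}
\end{tabular}
\end{center}

The reason for the threshold is simple. Under (\ref{H}), a move elsewhere can lower the partial derivative at a coordinate of mass $p$ by nearly $\theta\log(1/p)$. The solver then gives that coordinate a weight of about $p^{1-\theta}$. For $\theta<1$ this is negligible. For $\theta>1$ a useless coordinate can capture the whole output, and we will arrange for such coordinates to do so one after another.

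\section{Convergence analysis}

\subsection{Intermediate results and gap certificate}\label{sec:inter}

The entropy has slope $-\infty$ along any segment from $\Pp\setminus\Pp_+$ into $\Pp_+$. Hence $S(x)$ and the minimizer $x^\star$ lie in $\Pp_+$. Let $h(x)=F(x)-F^\star$. With $s=S(x)$, the certificate of \cite{RFC15} is
\[
G(x)=F(x)-\ell_x(s)-g(s)=h(x)+E(x),\qquad E(x):=F^\star-\ell_x(s)-g(s)\ge0 .
\]
We also use the quantity
\[
\Delta(x)=\max_{y\in\Pp}\,[D(y,x)-h(y)]\ \ge\ D(x^\star,x),
\]
which measures how well $x$ covers the points of low objective value. It is convex, because $D(y,\cdot)$ is. At the uniform point $u$ of $\Sigma_n$ it is at most $\log n$. We write $x(U)=\sum_{j\in U}x_j$ and use Pinsker's inequality in the form $D(y,x)\ge2(y(U)-x(U))^2$.

The first lemma collects standard facts.

\begin{lemma}\label{basic}
Let $x\in\Pp_+$, $s=S(x)$ and $y\in\Pp$. Then
\begin{enumerate}
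\item[(a)] $\ell_x(y)+g(y)\ge F^\star-E(x)+D(y,s)$;
\item[(b)] $h(s)+E(x)\le\theta D(s,x)$;
\item[(c)] $G(x)\ge D(x,s)$, $S(x^\star)=x^\star$ and $h(y)\ge D(y,x^\star)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the first-order optimality condition for $s$. For (b), the left side equals $f(s)-\ell_x(s)$. Taking $y=x$ in (a) gives $G(x)\ge D(x,s)$. The optimality condition for $x^\star$ shows that $S(x^\star)=x^\star$, so $E(x^\star)=0$. The last claim follows from (a) at $x=x^\star$ and $\ell_{x^\star}\le f$.
\end{proof}

The second lemma supplies the hard functions. For $a>0$ define
\[
\varphi(a,b)=\begin{cases}a\log(a/b)-a+b&\text{if }b>a,\\0&\text{if }b\le a.\end{cases}
\]
This is the perspective of a convex nondecreasing $C^1$ function of $b/a$. It is therefore convex, $C^1$ and nondecreasing in $b$. For $b\ge0$,
\[
0\le\varphi\le b,\qquad \partial_a\varphi=-\log\max\{1,b/a\},\qquad 0\le\partial_b\varphi\le1 .
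\]

\begin{lemma}\label{gate}
For $1<\beta<\theta$ there is $\kappa\in(0,1/(80\beta)]$ with the following property. Let $\mathcal J$ be a set of coordinates. For each $j\in\mathcal J$, take $p_j>0$ and a function $b_j(x)$ of one of three forms:
\[
\text{a constant in }[0,1],\qquad c_jx_{\pi(j)}\ \ (0\le c_j\le\kappa),\qquad \kappa(x_{\pi(j)}-c_j)_+^2\ \ (c_j\ge0).
\]
Suppose that each coordinate equals $\pi(j)$ for at most two $j$. Then
\[
\Phi(x)=\beta\sum_{j\in\mathcal J}\varphi(x_j+p_j,b_j(x))
\]
satisfies (\ref{H}) on $\Sigma_n$. Moreover, for every coordinate $i$,
\begin{equation}\label{boost}
0.95\,B_i(x)\le e^{-\partial_i\Phi(x)}\le B_i(x),
\end{equation}
where $B_i(x)=\max\{1,b_i(x)/(x_i+p_i)\}^\beta$ for $i\in\mathcal J$ and $B_i=1$ otherwise.
\end{lemma}

\begin{proof}
Each $b_j$ is convex, so $\Phi$ is convex. Along a segment of positive vectors with direction $v$, it is $C^1$ and piecewise $C^2$.

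Write $a=x_j+p_j$ and $b=b_j(x)$. The $j$th term vanishes where $b\le a$. Where $b>a$, its second derivative, without the factor $\beta$, is
\[
\frac{(v_j-a\dot b/b)^2}{a}+\Big(1-\frac ab\Big)\ddot b\ \le\ (1+\zeta)\frac{v_j^2}{x_j}+(1+\zeta^{-1})\frac{\dot b^2}{b}+\ddot b
\]
for any $\zeta>0$. For nonconstant $b_j$ we have
\[
\dot b^2/b\le4\kappa v_{\pi(j)}^2/x_{\pi(j)},\qquad \ddot b\le2\kappa v_{\pi(j)}^2/x_{\pi(j)} .
\]
Since $\ddot g=\sum_iv_i^2/x_i$, summation gives
\[
\ddot\Phi\le\beta\,[1+\zeta+2\kappa(6+4/\zeta)]\,\ddot g .
\]
Choose $\zeta$, and then $\kappa$, so that this factor is at most $\theta$. Then $\theta g-\Phi$ is convex, which gives (\ref{H}).

Finally, $\partial_i\Phi$ equals $-\log B_i$ plus the contributions of the $j$ with $\pi(j)=i$. These total between $0$ and $4\beta\kappa\le1/20$, which proves (\ref{boost}).
\end{proof}

\subsection{Rate of convergence below the threshold}

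\begin{theorem}\label{below}
Let $\theta<1$ and $V=(1-\theta)h+\Delta$. Then $V(S(x))\le\theta\Delta(x)$ for all $x\in\Pp_+$. For any steps, CGS satisfies
\[
h(x^k)\le\frac{V(x^0)}{1-\theta}\prod_{i<k}\big(1-(1-\theta)\alpha_i\big).
\]
Unit steps give $h(x^k)\le\theta^k\Delta(x^0)/(1-\theta)$ for $k\ge1$.
\end{theorem}

\begin{proof}
Let $s=S(x)$. Lemma~\ref{basic}(a) and $\ell_x\le f$ give $\Delta(s)\le E(x)$. By part (b) and the definition of $\Delta(x)$,
\[
h(s)+\Delta(s)\le\theta D(s,x)\le\theta\big(\Delta(x)+h(s)\big).
\]
Thus $V(s)\le\theta\Delta(x)\le\theta V(x)$. Since $V$ is convex,
\[
V(x^{k+1})\le(1-\alpha_k+\theta\alpha_k)V(x^k).
\]
Both bounds follow from $h\le V/(1-\theta)$.
\end{proof}

\subsection{Lower bound above the threshold}

The next theorem shows that no averaging method has a dimension-free guarantee of this kind for any $\theta>1$.

\begin{theorem}\label{main}
For every $\theta>1$ there are $c,A>0$ such that, for all large $n$, some $C^1$ function $f$ on $\Sigma_n$ satisfies (\ref{H}), has $\|\nabla f\|_\infty\le n^A$, and has the following properties.
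\begin{enumerate}
\item[(i)] There is a point $p$ with $G(p)\le1$, $\Delta(p)\le1$ and $\max_j\log(1/p_j)\le n^A$ such that every averaging method started at $p$ has $h(x^k)\ge c$ for all $k\le n-5$.
\item[(ii)] CGS started at the uniform point has $h(x^k)\ge c$ for $1\le k\le n-5$ if it uses exact line search, $\alpha_k=2/(k+2)$, or the Armijo rule with a fixed constant in $(0,1)$ and first trial step $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The instance.} Let $\beta=(1+\theta)/2$, take $\kappa$ from Lemma~\ref{gate}, and put
\[
K=\frac{4\beta}{\beta-1},\qquad \rho=\min\{\kappa/4,10^{-4}\}.
\]
Let $N\in\{n-4,n-3\}$ be even. Take a rooted tree whose root has a leaf as its right child and a complete binary tree with $N-1$ nodes as its left subtree. Every node has zero or two children, and the depth is at most $1+\log_2n$.

Number the nodes $0,\dots,N$ in preorder and let $\pi(j)$ be the parent of $j$. The left child of $i$ is then $i+1$, and the right child of the root is $N$. If $j$ is a right child, the subtree of its left sibling is $\{\pi(j)+1,\dots,j-1\}$.

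The $n$ coordinates are the nodes, a reservoir denoted $\circ$, and one or two spare coordinates. Set $p_0=\rho$. If $i$ has left child $l$ and right child $r$, set
\[
p_r=p_i^K,\qquad p_l=p_r^K .
\]
Then
\[
\mu:=\max_{0\le j\le N}\log(1/p_j)\le K^2n^{2\log_2K}\log(1/\rho).
\]
Give each spare coordinate mass $e^{-n^2\mu}$, and give the reservoir the remaining mass $p_\circ\ge1-3\rho$.

Define $\Phi$ by Lemma~\ref{gate} with $\mathcal J=\{1,\dots,N\}$ and
\[
b_j(x)=\kappa\,(x_{\pi(j)}-2p_{\pi(j)})_+^2 .
\]
Let $f(x)=-\sum_ix_i\log p_i-x_0+\Phi(x)$, so that
\[
F(x)=D(x,p)-x_0+\Phi(x).
\]
Condition (\ref{H}) holds. By (\ref{boost}), $\|\nabla\Phi\|_\infty\le\beta\mu+1$, and both polynomial bounds in the statement follow.

The solver returns $S(x)=w/Z$, where
\[
w_0=p_0e^{1-\partial_0\Phi(x)},\qquad w_i=p_ie^{-\partial_i\Phi(x)}\ \ (i\ne0),\qquad Z=\sum_iw_i\ge p_\circ\ge\tfrac12 .
\]
Both $\Phi$ and $\nabla\Phi$ vanish at $p$. Therefore
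\[
G(p)=\log(1+(e-1)\rho)-\rho\le\rho,\qquad \Delta(p)=F^\star+\max_y[y_0-\Phi(y)]\le1,
\]
where the second bound uses $F^\star\le F(p)<0$.

\medskip\noindent
\emph{Each call releases at most one node.} Consider the increasing convex sets
\[
Q_k=\{x\in\Pp_+:\ x_j\le2p_j\text{ for }k<j\le N\}.
\]
We claim that $S(Q_k)\subseteq Q_{k+1}$. Fix $x\in Q_k$ and a node $j\ge k+2$. If $B_j(x)=1$, then $S(x)_j\le p_j/Z\le2p_j$.

Suppose instead that $B_j(x)>1$. Then $p_j<b_j\le1$ and $w_j\le p_j^{1-\beta}$, so it suffices to prove $Z\ge p_j^{-\beta}/2$. Assume the contrary. Every node $i\ge1$ then satisfies $p_iB_i\le2w_i<p_j^{-\beta}$. Since $1/\beta=1-4/K$, this gives
\begin{equation}\label{force}
x_i+p_i>b_i\,p_j\,p_i^{1-4/K}.
\end{equation}

Because $b_j>0$ and $x\in Q_k$, we have $\pi(j)\le k$. Hence $j$ is a right child, and $k+1$ lies in the subtree of its left sibling $l$. We show by induction on depth that $x_i>3p_i$ throughout this subtree.

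For $l$ itself, $b_l=b_j>p_j$ and $p_l^{4/K}=p_j^4$. So (\ref{force}) gives
\[
x_l+p_l>p_l/p_j^2\ge4p_l .
\]
Now let $m$ be a node of the subtree with $x_m>3p_m$, and let $i$ be a child of $m$. Then $b_i\ge\kappa p_m^2$, $p_j\ge p_m$ and $p_i^{4/K}\le p_m^4$. So (\ref{force}) gives
\[
x_i+p_i>\kappa p_i/p_m\ge4p_i .
\]
In particular $x_{k+1}>3p_{k+1}$, contradicting $x\in Q_k$. This proves the claim.

Since $p\in Q_0$, every averaging method started at $p$ has $x^k\in Q_k$.

\medskip\noindent
\emph{The optimum needs the last node.} By Lemma~\ref{basic}(c), $D(p,x^\star)\le h(p)\le\rho$, so $|x^\star_\circ-p_\circ|\le\sqrt{\rho/2}$. As $x^\star=S(x^\star)$, the normalizing constant at $x^\star$ is $Z=p_\circ/x_\circ^\star\le1.01$. Consequently
\[
x_0^\star\ge\frac{0.95\,e\rho}{1.01}\ge2.5\rho,\qquad b_N(x^\star)\ge\frac{\kappa\rho^2}{4}\ge\rho^3\ge20p_N .
\]
If $x_N^\star\le3p_N$, then $B_N(x^\star)\ge5$ and $x_N^\star\ge0.95\cdot5p_N/1.01>3p_N$, a contradiction. Thus $x_N^\star>3p_N$, and every $x\in Q_{N-1}$ satisfies
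\[
h(x)\ge D(x,x^\star)\ge2p_N^2=2\rho^{2K}=:c .
\]
Since $N-1\ge n-5$, part (i) follows.

\medskip\noindent
\emph{The uniform start.} Both $\Phi$ and $\nabla\Phi$ vanish at $u$. So $s=S(u)$ satisfies $s_i\le p_i$ for $i\ne0$, and $F=D(\cdot,s)+\Phi$ up to a constant. It suffices to show $\alpha_0\ge1-e^{-\mu}$. Indeed, this gives $x^1\in Q_0$, and then $x^k\in Q_{k-1}$. For the steps $2/(k+2)$ we have $\alpha_0=1$.

For exact line search, let $x=e^{-\mu}u+(1-e^{-\mu})s$. The derivative along the segment at $x$ is
\[
\sum_i(s_i-u_i)\log(x_i/s_i)+\langle\nabla\Phi(x),s-u\rangle .
\]
Every term of the sum is nonpositive, and a spare coordinate contributes at most $-(n^2\mu-\mu-\log n)/(2n)$. The inner product is at most $2(\beta\mu+1)$. The derivative is therefore negative for large $n$, so the minimizer lies beyond $x$.

For the Armijo rule, the unit step decreases $F$ by $D(u,s)-\Phi(s)$, while the initial slope is $-D(u,s)-D(s,u)$. Here
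\[
\Phi(s)\le1,\qquad D(s,u)\le\log n,\qquad D(u,s)\ge n\mu-\log n .
\]
The ratio of actual to predicted decrease tends to $1$, so the unit step is accepted for large $n$.
\end{proof}

Since $S(Q_k)\subseteq Q_{k+1}$, part (i) also bounds the number of rounds when arbitrarily many calls are made in parallel.

We next show that the order $n$ is correct. CGS itself attains it, up to logarithms, if the line search is restricted to a short interval.

\begin{theorem}\label{match}
Assume (\ref{H}) on $\Pp\subseteq\Sigma_d$, with any $\theta\ge0$, and let $0<\varepsilon\le1$. Put
\[
\gamma=\frac1{4+4\theta},\qquad \Lambda=2+\log\frac d{\gamma\varepsilon},\qquad \bar\alpha=\frac{\gamma}{4d\Lambda},\qquad M=1+\max_j\log\frac1{x_j^0}.
\]
Run CGS with exact line search over $[0,\bar\alpha]$. If $h(x^k)>\varepsilon$, then
\[
k\le\frac{d\Lambda}{\gamma}\Big(2\log M+16\log\frac{h(x^0)}\varepsilon\Big).
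\]
\end{theorem}

\begin{proof}
Consider one of the first $k$ steps, from $x$ towards $s=S(x)$. The objective is nonincreasing, so $h(x)>\varepsilon$. Let $r_j=s_j/x_j$ and $\phi(\alpha)=F(x+\alpha(s-x))$. Put
\[
J=-\phi'(0)=G(x)+D(s,x).
\]
Then $J\ge h(x)$, and Lemma~\ref{basic}(c) gives $J\ge\sum_j(s_j-x_j)\log r_j$.

Call the step \emph{good} if $\phi'(\bar\alpha)\le-J/2$. A good step multiplies $h$ by at most $1-\bar\alpha/2$. There are therefore at most $(2/\bar\alpha)\log(h(x^0)/\varepsilon)$ good steps.

At any other step, the chosen $\alpha$ has $\phi'(\alpha)>-J/2$. Applying (\ref{H}) in both directions gives
\[
2\gamma J<\frac{\phi'(\alpha)-\phi'(0)}{1+\theta}\le\sum_j(s_j-x_j)\log(1+\alpha(r_j-1)).
\]
Let $I=\{j:r_j>1,\ 1+\alpha(r_j-1)>r_j^\gamma\}$. A term with $j\notin I$ is at most $\gamma(s_j-x_j)\log r_j$. When $r_j\le1$, this follows from $1+\alpha(r_j-1)\ge1+\gamma(r_j-1)\ge r_j^\gamma$. Hence $\sum_{j\in I}s_j\log r_j>\gamma J$, and some $j\in I$ satisfies
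\[
s_j\log r_j>\gamma\varepsilon/d .
\]
This index has $r_j>e$, because $r^\gamma-1\ge\gamma(r-1)/e\ge\alpha(r-1)$ on $[1,e]$.

Write $L_i=1+\log(1/x_i)\ge1$. For the index just found,
\[
L_j\le1+\log r_j+\log\log r_j+\log\frac d{\gamma\varepsilon}\le\Lambda\log r_j .
\]
The step lowers $L_j$ by at least $\gamma\log r_j$, so it lowers $\log L_j$ by at least $\gamma/\Lambda$.

No step raises any $\log L_i$ by more than $2\bar\alpha$. Thus the potential $\sum_i\log L_i$ rises by at most $\gamma/(2\Lambda)$ at a good step and falls by at least that amount at every other step. It is nonnegative and starts at or below $d\log M$. The other steps therefore outnumber the good ones by at most $2d\Lambda\log M/\gamma$, which proves the bound.
\end{proof}

\subsection{Rate of convergence from the uniform point}

In Theorem~\ref{main}(ii), the first step discards almost all of the uniform mass. Smaller steps preserve it, and the best exponent of $n$ then varies continuously between $0$ and $1$.

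\begin{theorem}\label{unif}
Fix $\theta\ge1$, $\eta>0$ and $0<\varepsilon\le1$. The following hold for all large $n$.
\begin{enumerate}
\item[(i)] Assume (\ref{H}), $h(x^0)\le1$, and $y\le nx^0$ coordinatewise for all $y\in\Pp$. With a constant step depending only on $\theta,\eta,\varepsilon,n$, CGS reaches $h\le\varepsilon$ within $n^{1-1/\theta+\eta}$ calls.
\item[(ii)] Suppose $\eta<1-1/\theta$. For every prescribed nonincreasing sequence $(\alpha_k)$ there is an $f$ on $\Sigma_n$ satisfying (\ref{H}), with $h(u)\le1$ and $\|\nabla f\|_\infty\le2+\theta\log n$, such that CGS started at $u$ has $h(x^k)\ge1/10$ for all $k\le n^{1-1/\theta-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put
\[
\omega=\min\Big\{\frac\eta3,\frac1{3\theta}\Big\},\qquad \gamma=\frac1\theta-2\omega,\qquad a_0=(1+\theta)\log n,\qquad H=\frac{2a_0+1}{\omega\varepsilon},
\]
\[
R=nH^{4/\omega},\qquad \alpha=\frac{R^\gamma-1}{R-1},\qquad k=\Big\lceil\frac{2\log H}{\alpha\omega}\Big\rceil .
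\]
Then $k\le n^{1-\gamma}(\log n)^{O(1)}$. For large $n$, we therefore have $k\le n^{1-1/\theta+\eta}$ and $\alpha\le\omega\le\gamma$.

For $i<k$ we have $x^i\ge e^{-2\alpha i}x^0\ge H^{-4/\omega}x^0$. So each of these iterates $x$ satisfies $s=S(x)\le Rx$. By concavity, $1+\alpha(r-1)$ is at least $r^\gamma$ on $(0,1]$ and at most $r^\gamma$ on $[1,R]$. Take logarithms and integrate from $1$. With $\psi(r)=r\log r-r+1$, this gives $\psi(1+\alpha(r-1))\le\alpha\gamma\psi(r)$ on $(0,R]$. The next iterate $x^+$ thus satisfies
\begin{equation}\label{scale}
D(x^+,x)\le\alpha\gamma D(s,x).
\end{equation}

We maintain an affine function $m\le f$ and a number $a\ge0$ such that
\begin{equation}\label{inv}
m(y)+g(y)\ge F^\star-a+D(y,x)\qquad(y\in\Pp).
\end{equation}
Initially take $m=\ell_{x^0}$ and $a=a_0$. This is valid by Lemma~\ref{basic}(a,b), since $D(\cdot,x^0)\le\log n$. Update
\[
m^+=(1-\alpha)m+\alpha\ell_x,\qquad a^+=(1-\alpha)a+\alpha E(x).
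\]
Lemma~\ref{basic}(a) and convexity of $D(y,\cdot)$ preserve (\ref{inv}).

Let $z=f(x)-m(x)\ge0$. The affine function $\ell_x-m$ equals $z$ at $x$. By (\ref{inv}), it is at most $a-E(x)-D(s,x)$ at $s$. Hence
\[
z^+\le\theta D(x^+,x)+(1-\alpha)\big[(1-\alpha)z+\alpha(a-E(x)-D(s,x))\big].
\]
Adding $(1-\alpha)a^+$ and using (\ref{scale}), we get
\[
z^++(1-\alpha)a^+\le(1-\alpha)(z+a)+\alpha(\theta\gamma-1+\alpha)D(s,x).
\]
Convexity of $h$ and Lemma~\ref{basic}(b) also give
\[
h(x^+)+a^+\le(1-\alpha)(h(x)+a)+\alpha\theta D(s,x).
\]

Set $W=z+(1-\alpha)a+\omega(h(x)+a)$, and add $\omega$ times the last inequality to the previous one. The coefficient of $D(s,x)$ is $\alpha(\alpha-\omega\theta)\le0$, so
\[
W^+\le W-\alpha z-\alpha\omega(h(x)+a)\le(1-\alpha\omega/2)W .
\]
Initially $W\le2a_0+1$. After $k$ steps, $h\le W/\omega\le(2a_0+1)/(\omega H)=\varepsilon$.
\end{proof}

\begin{proof}[Proof of (ii)]
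Choose $\beta\in(1,\theta)$ with $\beta(1/\theta+\eta/2)>1$, and take $\kappa$ from Lemma~\ref{gate}. Choose $\delta\in(0,1)$ with $6\cdot32^\beta\delta^{\beta-1}\le1$, and write $\delta_j=\delta2^{-j}$. Put
\[
T=\lfloor n^{1-1/\theta-\eta}\rfloor,\qquad \tau=n^{1/\theta-1+\eta/2}.
\]
Then $T\tau\to0$ and $(\tau n)^\beta/n\to\infty$.

Write $a_i=\alpha_{i-1}$, and let $N$ be the number of $i\in\{1,\dots,T\}$ with $a_i\ge\tau$. Define $\Phi$ with $\mathcal J=\{1,\dots,N\}$, $p_j=1/n$ and
\[
b_1=\kappa\tau\delta,\qquad b_j(x)=\frac{\kappa\tau}{a_{j-1}}x_{j-1}\quad(j\ge2).
\]
Let $U$ consist of the last $\lfloor n/2\rfloor$ coordinates, which are disjoint from $\mathcal J$ for large $n$. Take $f(x)=1-x(U)+\Phi(x)$.

Lemma~\ref{gate} gives (\ref{H}) and the gradient bound. It also gives $S(x)=w/Z$ with $B_j/3\le w_j\le B_j$. In particular $Z\ge n/3$, and $S(x)_j\le3/n$ whenever $B_j=1$.

We prove by induction on $i\le N$ that $x=x^i$ satisfies
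\begin{equation}\label{wave}
\begin{gathered}
\tfrac12a_jq_j\le x_j\le a_j(q_j+\delta_j)+3/n\quad(1\le j\le i),\\
x_j\le3/n\quad(i<j\le N),
\end{gathered}
\end{equation}
where $q_j=\prod_{l=j+1}^i(1-a_l)$. This holds for $i=0$. Assume it for some $i<N$, and consider three cases for $j\in\mathcal J$.

If $j\ge i+2$, then $b_j\le3\kappa/n$, so $B_j=1$.

If $j=i+1$, then $x_j+1/n\le4/n$. Thus $w_{i+1}\ge\frac13(\kappa\tau n/8)^\beta$ when $i\ge1$, and $w_1\ge\frac13(\kappa\tau\delta n/4)^\beta$ when $i=0$. In both cases $w_{i+1}\ge2n$ for large $n$.

If $j\le i$, then
\[
b_j\le\tfrac12(x_j+1/n)+2\kappa\tau\delta_j .
\]
This is immediate for $j=1$. For $j\ge2$ it follows from (\ref{wave}) and $\tau q_{j-1}\le a_jq_j\le2x_j$. Therefore $B_j>1$ implies
\begin{equation}\label{old}
x_j<b_j\le4\kappa\tau\delta_j,\qquad \frac{w_j}{w_{i+1}}\le3(32\delta_j)^\beta\le\frac{\delta_j}2 .
\end{equation}

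The three cases give $Z\le n+(1+\delta/2)w_{i+1}\le2w_{i+1}$. Hence $S(x)_{i+1}\ge1/2$, which proves (\ref{wave}) at time $i+1$ for the coordinate $i+1$. The other lower bounds persist, as do the upper bounds for coordinates with $B_j=1$. For a coordinate as in (\ref{old}), the new value is at most $(4\kappa\tau+a_{i+1}/2)\delta_j\le a_j\delta_j$. This completes the induction.

The first $N$ outputs thus put mass at most $1/2$ on $U$. The remaining steps up to time $T$ are smaller than $\tau$. It follows that $x^k(U)\le1/2+T\tau$ for all $k\le T$.

Let $y$ minimize $g(x)-x(U)$, so that $F=D(\cdot,y)+\Phi$ up to a constant. We have $y(U)\to e/(1+e)>0.73$. Both $\Phi(y)$ and $\Phi(u)$ are at most $\beta\kappa(\tau+N/n)=o(1)$. Therefore, for large $n$,
\[
h(x^k)\ge D(x^k,y)-\Phi(y)\ge2(0.23)^2-o(1)\ge1/10 .
\]
Finally, $F\ge g(u)$ gives $h(u)\le1-u(U)+\Phi(u)\le1$.
\end{proof}

\subsection{Related works and discussion}

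For smooth $f$ and strongly convex $g$, Ghadimi \cite{Gha19} proved that CGS converges linearly, and Pe\~na \cite{Pen23} gave an affine-invariant analysis. The identity behind Lemma~\ref{basic}(b) appears in \cite{Pen23}. Chen and Xu \cite{CX26} accelerate the method locally under a relative smoothness condition on the dual problem, which is different from (\ref{H}). Their updates are convex combinations, so Theorem~\ref{main}(i) applies to them.

The closest upper bounds are those for Frank--Wolfe methods under relative smoothness \cite{VS24,TPT25}. They rely on a scaling property of the kind introduced in \cite{HRX21}, such as $D(x+\alpha(y-x),x)\le\alpha^{1+\nu}D(y,x)$ with $\nu>0$. For the entropy, no such $\nu$ works on the whole simplex. Our results show that, for CGS, a dimension-free rate needs no extra assumption when $\theta<1$ and does need one when $\theta>1$.

The classical lower bounds for conditional gradient methods \cite{Jag13,Lan13} use the fact that each call returns a single vertex. Here every output has full support. Releasing one coordinate per call is the usual chain technique, and the averaged minorant in Theorem~\ref{unif}(i) is a form of estimate sequence; see \cite{Nes04} for both. The role of the tree is to enforce the chain for every possible average while keeping the gradients polynomially bounded.

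The closest lower bounds are those of Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB22} and, for the entropy, Aguirre and Ostrovskii \cite{AO26}. They show that the $1/k$ rate of mirror descent cannot be accelerated. A bound valid for all first-order methods cannot reveal the effect found here, because our instances are easy for the Bregman proximal gradient method \cite{BBT17,LFN18}. Its step
\[
x^+=\argmin_{y\in\Pp}\ \ell_x(y)+g(y)+\theta D(y,x)
\]
is one call to the same solver, with cost vector $(\nabla f(x)-\theta\log x)/(1+\theta)$. Optimality of $x^+$ and (\ref{H}) give $h(x^+)+(1+\theta)D(x^\star,x^+)\le\theta D(x^\star,x)$, and hence
\[
h(x^k)\le(1+\theta)\Big(\frac\theta{1+\theta}\Big)^k\Delta(x^0)\qquad(k\ge1).
\]
In Theorem~\ref{main}(i), this method gets below the error $c$ in $O_\theta(1)$ calls, while every averaging method needs at least $n-4$.

Some cases remain open. At $\theta=1$ we have only the upper bounds of Theorems~\ref{match} and~\ref{unif}(i). For $\theta<1$, Theorem~\ref{below} gives a linear rate when the steps are bounded below, which we have not proved for unrestricted line search. From the uniform point, our lower bounds cover the stated step rules and do not cover all averaging methods.

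\section{Application to machine learning problems}

\subsection{Regularized optimal transport}

Let $\Pi_n$ be the set of $n\times n$ transport plans with uniform marginals, and consider
\[
\min_{\Gamma\in\Pi_n}\ \langle C,\Gamma\rangle+\lambda_1g(\Gamma)+\lambda_2\Omega(\Gamma).
\]
Condition (\ref{H}) places no restriction on $C$. For example, take the group lasso penalty $\Omega(\Gamma)=\sum_I\|\Gamma_I\|_2$ over disjoint groups, which is used with CGS in \cite{CFTR17}. At a positive vector $z$,
\[
\nabla^2\|z\|_2\preceq\mathrm{Id}/\|z\|_2\preceq\operatorname{diag}(1/z_j),
\]
so (\ref{H}) holds with $\theta=\lambda_2/\lambda_1$. If $\lambda_2<\lambda_1$, Theorem~\ref{below} shows that $k\ge1$ unit steps from the product plan give error at most $\lambda_1\theta^k\log n/(1-\theta)$, for every cost matrix.

Above the threshold, the lower bounds carry over to transport problems.

\begin{corollary}
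Theorems~\ref{main} and~\ref{unif} hold on $\Pi_n$, with the product plan in place of the uniform point and each call being an exact Sinkhorn solve.
\end{corollary}

\begin{proof}
Every plan is at most $n$ times the product plan, so Theorem~\ref{unif}(i) applies.

For the lower bounds, take indices modulo $n$ and define
\[
(\sigma\Gamma)_j=\sum_i\Gamma_{i,i+j},\qquad (\iota x)_{i,i+j}=x_j/n .
\]
Then $\iota$ maps $\Sigma_n$ into $\Pi_n$, $\sigma\iota$ is the identity, and $\iota u$ is the product plan. Replace $f$ by $f\circ\sigma$. It satisfies (\ref{H}) because $D(\sigma\Gamma',\sigma\Gamma)\le D(\Gamma',\Gamma)$.

With $r(\Gamma)=D(\Gamma,\iota\sigma\Gamma)\ge0$, we have
\[
g(\Gamma)=g(\sigma\Gamma)-\log n+r(\Gamma),\qquad D(\Gamma,\iota x)=D(\sigma\Gamma,x)+r(\Gamma).
\]
So the solver maps $\iota x$ to $\iota S(x)$, and $h$, $G$ and $\Delta$ take the same values at $\iota x$ as at $x$. Every run from $\iota p$ or $\iota u$ is therefore the image of a run on the simplex.
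\end{proof}

On $\Pi_n$, Theorem~\ref{match} gives $\widetilde O(n^2)$ calls, so the warm-start complexity there lies between $n$ and $n^2$ up to logarithms. The hard regularizers are the ones constructed above. The Laplacian term of \cite{RFC15} is quadratic and falls under the linear rates of \cite{Gha19,Pen23}.

\subsection{Learning with elastic-net regularization}

The second application in \cite{RFC15} has $g(x)=\lambda\|x\|_2^2$ on an $\ell_1$ ball. Lemma~\ref{basic} and Theorem~\ref{below} remain valid with $D(y,x)=\lambda\|y-x\|_2^2$, but nothing breaks at $\theta=1$. Here $D(x^+,x)=\alpha^2D(x,s)\le\alpha^2G(x)$, so
\[
h(x^+)\le h(x)-\alpha(1-\theta\alpha)G(x).
\]
For $\theta\ge1/2$, the step $1/(2\theta)$ recovers the known contraction factor $1-1/(4\theta)$ \cite{Pen23}. Thus, with the quadratic solver, linearizing more of the objective raises the number of calls at most in proportion to $\theta$. With the entropic solver, passing one half can cost a factor of the dimension.

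\end{document}
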